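# EXACT LIMITS TO THE DATA-DRIVEN SMOOTHING OF ARMA DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

An ARMA density estimator continues the first $m$ empirical cosine coefficients by a stable linear recurrence of order $p$. For each fixed $p$, and for densities whose coefficients are regularly varying with index $-\rho$, $\rho>1/2$, we find the limit of the smallest normalized integrated squared error over all choices of $m$ and the recurrence. The limit is a constant for odd $p$ and a nondegenerate random variable for even $p$. It bounds every data-driven choice from below, and a rule that does not use $\rho$ attains it in mean. For Hart's estimator ($p=1$) the limit is strictly below the mean integrated squared error (MISE) of the best nonrandom parameters. For coefficients asymptotic to $Kj^{-2}$ it is about 45% of the MISE of the optimum window estimator, against the 63% obtained by Hart. When $p=1$, cross-validation over $m\le n/2$ attains the limit in probability, yet has infinite MISE if the density is bounded away from zero.

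*Key words and phrases.* Density estimation, cross-validation, exponential sums, lower bound, Poisson limit, regular variation.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $[0,\pi]$, and put $\phi_j=E\cos jX_1$ and $\hat\phi_j=n^{-1}\sum_i\cos jX_i$. Hart (1987) proposed the estimator

$$\hat f(x;m,\alpha)=\frac1\pi\Big[1+2\sum_{j=1}^m\hat\phi_j\cos jx+2\sum_{j>m}\hat\phi_m\alpha^{j-m}\cos jx\Big],\qquad|\alpha|<1.\tag{1.1}$$

He showed that, with suitable nonrandom $(m,\alpha)$, it can beat Watson's (1969) optimum window estimator. When $\phi_j\sim Kj^{-2}$ his limiting ratio of MISEs is 77%, improved to 63% in Hart (1988). He studied cross-validation by simulation and left its efficiency open. We determine how far any data-driven choice can improve on these results, for (1.1) and for its analogue of every fixed autoregressive order.

For the usual estimators, under standard conditions, there is nothing to gain to first order. The ratio of integrated squared error (ISE) to MISE tends to one uniformly in the smoothing parameter (Marron and Härdle 1986), and cross-validation is optimal in that it matches the best parameter (Hall 1983, Stone 1984).

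The estimator (1.1) behaves differently. Its whole tail is proportional to the single statistic $\hat\phi_m$, whose standard deviation at the relevant $m$ is comparable to its mean. A slight change of $m$ costs nothing to first order and supplies a new value of $\hat\phi_m$. A data-driven rule can therefore choose the amplitude of the tail as well as its rate of decay.

At order $2k-1$ it turns out that $k-1$ roots of the recurrence are needed to absorb noise, leaving $k$ to fit the tail. At order $2k$ one more root can be used, but only at exceptional truncation points, which in the limit form a Poisson process.

Sections 2 and 3 define the estimators and reduce their error to a problem about exponential sums. The limits for odd and even order are found in Sections 4 and 5. Section 6 gives a rule that attains them, Section 7 treats cross-validation, and Section 8 comments on the scope of the results.

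## 2. The Estimators and Their Integrated Squared Error

Call a real monic polynomial $A(z)=z^p+a_1z^{p-1}+\dots+a_p$ *stable* if its zeros lie in the open unit disc. For such $A$ and $m\ge p$, put $\hat\phi_j(m,A)=\hat\phi_j$ for $j\le m$ and

$$\hat\phi_j(m,A)=-\sum_{i=1}^pa_i\hat\phi_{j-i}(m,A),\qquad j>m.$$

The estimator with these cosine coefficients is a cosine polynomial divided by $|A(e^{ix})|^2$, and $A(z)=z-\alpha$ gives (1.1). It is an empirical counterpart of the approximations of Shanks (1955) and Hart and Gray (1985).

Except in Theorem 5, we assume throughout that

$$\phi_j\sim\sigma R(j),\qquad \sigma=\pm1,\quad R>0\text{ regularly varying with index }-\rho,\quad\rho>1/2.\tag{2.1}$$

Coefficients of alternating sign reduce to this case by reflecting $[0,\pi]$, so all densities in Theorems 4–6 of Hart (1987) are covered. The order $p$ is fixed, and constants may depend on $p$ and $f$.

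Choose integers $N=N_n\to\infty$ with $2n\phi_N^2\to1$. Then $N=n^{1/(2\rho)+o(1)}$. Our subject is

$$\ell_n(m,A)=\frac{\pi n}{N}\,\mathrm{ISE}(m,A),\qquad W_{n,p}=\inf_{m,A}\ell_n(m,A).$$

Every choice of $(m,A)$, even one that uses both the data and $f$, has $\ell_n\ge W_{n,p}$.

Write

$$Y_j=\sqrt{2n}\,\hat\phi_j,\quad\theta_j=\sqrt{2n}\,\phi_j,\quad Z_j=Y_j-\theta_j,\quad V_m=\sum_{j=1}^mZ_j^2,$$

and call $\mathbf Y_m=(Y_{m-p+1},\dots,Y_m)$ the *window* at $m$. Let $S$ be the left shift on sequences. Let $\mathcal S_q$ consist of the real sequences $v=(v_i)_{i\ge0}$ with $P(S)v=0$ for some stable $P$ of degree $q$; thus $\mathcal S_0=\{0\}$. Put $v|_p=(v_0,\dots,v_{p-1})$. The scaled continuations available at $m$ are exactly the $v\in\mathcal S_p$ with $v|_p=\mathbf Y_m$. Parseval's identity gives

$$N\ell_n=V_m+T(m,v),\qquad T(m,v)=\sum_{i\ge p}(v_i-\theta_{m-p+1+i})^2.$$

**Lemma 1.** For $m\le n$, $E(V_m-m)^2\le Cm$. For fixed $0<\varepsilon<1$, the variable $\Delta_\varepsilon=\max_{m\le n}(|V_m-m|-\varepsilon m)_+$ has mean $O(\log n)$.

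*Proof:* We have

$$\operatorname{cov}(Z_j,Z_l)=\phi_{|j-l|}+\phi_{j+l}-2\phi_j\phi_l\tag{2.2}$$

and $\operatorname{cov}(Z_j^2,Z_l^2)=2\operatorname{cov}(Z_j,Z_l)^2+O(1/n)$. Since $\sum\phi_j^2<\infty$, it follows that $EV_m=m+O(\sqrt m)$ and $\operatorname{var}V_m=O(m+m^2/n)$.

Hence $E(|V_m-m|-\varepsilon m/2)_+=O(1)$ for $m\le n$. Sum this over a grid of $O(\log n)$ integers whose neighbors are consecutive or have ratio at most $1+\varepsilon/4$. Monotonicity of $V_m$ handles the remaining $m$. ∎

Define

$$F_n(m,v)=\frac{m+T(m,v)}N,\qquad W'_n=\inf\{F_n(m,v):m\ge p,\ v\in\mathcal S_p,\ v|_p=\mathbf Y_m\}.$$

Taking $m=N$ and $A=z^p$ shows that $W'_n$ is bounded and that $W_{n,p}$ is bounded in $L^2$. Lemma 1 and the monotonicity of $V_m$ then give

$$W_{n,p}-W'_n\to0\quad\text{in probability}.\tag{2.3}$$

For the same reason, restricting the infimum in $W_{n,p}$ to $m\le n/2$ changes it by $o(1)$ in mean.

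## 3. Limits of Recurrent Sequences

Let $\mathcal E_k$ be the set of real $y\in L^2(0,\infty)$ that solve a homogeneous linear differential equation with constant coefficients of order at most $k$. Put

$$g_s(t)=\sigma(s+t)^{-\rho},\qquad H(s,y)=s+\|g_s-y\|^2,\qquad D_k=\inf_{y\in\mathcal E_k}\|g_1-y\|^2.$$

A change of scale gives

$$\lambda_k:=\inf_{s>0,\,y\in\mathcal E_k}H(s,y)=\min_{s>0}\,(s+D_ks^{1-2\rho})=\frac{2\rho}{2\rho-1}\,[(2\rho-1)D_k]^{1/(2\rho)}.\tag{3.1}$$

If $m/N\to s>0$, then $\theta_{m+1+\lfloor Nt\rfloor}\to g_s(t)$ in $L^2$, by the uniform convergence theorem and Potter's bounds for regularly varying functions.

Write $\mathbf 1=(1,\dots,1)$, $\iota=(0,1,\dots,p-1)$ and $\nabla=N(S-1)$.

**Lemma 2.** Let $N\to\infty$, and let $v=v^N\in\mathcal S_p$ satisfy $\sum_{i\ge p}v_i^2=O(N)$. Along a subsequence there are $d\le p$, $y\in\mathcal E_d$ and $r=r^N\in\mathcal S_{p-d}$ such that $v_{p+\lfloor Nt\rfloor}\to y(t)$ weakly in $L^2$ and

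$$v|_p=b_N\mathbf 1+N^{-1}y'(0)\,\iota+r|_p+o(1/N),\qquad b_N\to y(0).\tag{3.2}$$

*Proof:* Let $A(S)v=0$. Pass to a subsequence on which, for each zero $\alpha$ of $A$, the quantity $N(1-\alpha)$ either converges or tends to infinity in modulus. Factor $A=A_1A_2$ accordingly, and let $d=\deg A_1$. The factors are eventually real and coprime, so $v=x+r$ with $A_1(S)x=0$ and $A_2(S)r=0$.

We have $A_1(S)=N^{-d}Q_N(\nabla)$, where the monic polynomials $Q_N$ converge to some $Q$. On $\ker A_1(S)$ use the coordinates $(x_0,\nabla x_0,\dots,\nabla^{d-1}x_0)$. In these, $\nabla$ is the companion matrix $\mathbf C_N$ of $Q_N$, and $S=I+\mathbf C_N/N$. So the map from coordinates to the function $x_{\lfloor Nt\rfloor}$ converges, locally uniformly in $t$, to the injective map from initial values to solutions of $Q(d/dt)y=0$.

The operator $\Phi=A_2(S)/A_2(1)$ is a product of factors $1+o(1)\nabla$. It therefore tends to the identity in these coordinates, and $\Phi v=\Phi x$. For $\psi\in C_c^\infty(0,\infty)$, summation by parts and the Cauchy–Schwarz inequality give

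$$N^{-1}\sum_i(\Phi x)_i\psi(i/N)=N^{-1}\sum_iv_i\psi(i/N)+o(1)=O(1).$$

Taking $d$ test functions that separate the solutions of $Q(d/dt)y=0$, we see that the coordinates of $\Phi x$, and hence those of $x$, are bounded. Along a further subsequence they converge to the initial values of a solution $y$. The display identifies $y$ as the weak limit of $v$, so $y\in L^2$.

Finally, $x_0\to y(0)$ and $\nabla x_i\to y'(0)$ for each fixed $i$. This gives (3.2). ∎

If $y\in\mathcal E_k$, its samples $(y(i/N))_{i\ge0}$ belong to $\mathcal S_k$. Applying Lemma 2 to sufficiently fine samples of a minimizing sequence shows that $D_k$ is attained, a classical fact (see Kammler 1976). Thus $D_k>0$, because $g_1$ does not decay exponentially.

The functions $e^{-ct}$, $c>0$, span a dense subspace of $L^2$. Hence $D_k\to0$, and a nonzero residual can always be reduced by one more exponential. Therefore

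$$\lambda_0>\lambda_1>\lambda_2>\cdots\to0.$$

**Lemma 3.** (i) There is $c>0$ such that $T(m,v)\ge c\sum_{j>m}\theta_j^2$ for all $n$, $m\ge p$ and $v\in\mathcal S_p$.

(ii) For each $w>0$ there is $a>0$ such that, for large $n$, the conditions $v\in\mathcal S_p$ and $F_n(m,v)\le w$ imply $aN\le m\le wN$. Any sequence of such pairs has a subsequence on which $m/N\to s$ and the conclusion of Lemma 2 holds with $H(s,y)\le w$.

*Proof:* The best constant in (i) for a given $m$ does not depend on $n$. If it tended to zero along a sequence $m\to\infty$, Lemma 2, applied to $v/|\phi_m|$ with $m$ in place of $N$, would give $g_1\in\mathcal E_p$. So (i) holds for $m\ge m_0$. For smaller $m$, discard the terms with frequency $j\le m_0$ and decrease $c$.

Part (ii) follows from (i), the limit $N^{-1}\sum_{j>aN}\theta_j^2\to a^{1-2\rho}/(2\rho-1)$, and weak lower semicontinuity of the norm. ∎

For the converse we use Prony's classical parametrization. From now on let

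$$k=\lceil p/2\rceil,\qquad q=k-1,\qquad h=p-2q\in\{1,2\}.$$

Let $\Omega\subset\mathbb R^{2q}$ be the open set of $\omega=(P;r_0,\dots,r_{q-1})$ for which $P$ is stable of degree $q$ and is the minimal polynomial of the sequence $r(\omega)$ that it generates from these initial values. Minimality means that $\det(r_{i+j})_{0\le i,j<q}\ne0$. For $q=0$, $\Omega$ is one point with unit mass, and $r=0$. Define

$$\Psi(b,\omega)=b\mathbf 1+r(\omega)|_p\quad(p\text{ odd}),\qquad\Psi(b,\beta,\omega)=b\mathbf 1+\beta\iota+r(\omega)|_p\quad(p\text{ even}).$$

The $h$th differences of this vector are the first $2q$ terms of $(S-1)^hr$. That sequence also has minimal polynomial $P$, since $P(1)\ne0$. A nonsingular Hankel system therefore recovers $P$. Inverting $(S-1)^h$ on $\ker P(S)$ recovers $r$, and then $b$ and $\beta$. Each step is smooth, so $\Psi$ is a diffeomorphism of $\mathbb R^h\times\Omega$ onto an open subset of $\mathbb R^p$.

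**Lemma 4.** Let $y\in\mathcal E_{p-q}$. Suppose that the $\Psi$-coordinates of $z_N\in\mathbb R^p$ satisfy $b\to y(0)$, $\omega\to\omega^*\in\Omega$ and, for even $p$, $N\beta\to y'(0)$. Then for large $N$ there are $v\in\mathcal S_p$ with $v|_p=z_N$ and $v_{p+\lfloor Nt\rfloor}\to y(t)$ in $L^2$.

*Proof:* Choose a real monic $Q$ of degree $p-q$, with zeros in the open left half plane, such that $Q(d/dt)y=0$. Let $c$ range over the closed unit ball about $c^*=(y^{(l)}(0))_{0\le l<h}$. Let $x(c)$ solve $Q(\nabla)x=0$ with $\nabla^lx_0=c_l$ for $l<h$ and $\nabla^lx_0=y^{(l)}(0)$ for $h\le l<p-q$.

For large $N$, $x(c)\in\mathcal S_{p-q}$. The vector $x(c)|_p$ differs from $c_0\mathbf 1$ (odd case), or from $c_0\mathbf 1+c_1\iota/N$ (even case), by a continuous remainder $e_N(c)=O(N^{-h})$.

Map $c$ to the coordinate $b$, or $(b,N\beta)$, of $z_N-e_N(c)$. This map is continuous and converges uniformly to $c^*$. By Brouwer's theorem it has a fixed point $c^N\to c^*$. Hence

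$$z_N=[x(c^N)+r(\omega_N)]|_p\quad\text{for some }\omega_N\to\omega^*.$$

The sequences $r(\omega_N)$ are bounded in $\ell^2$, so their step functions tend to zero in $L^2$. The step functions of $x(c^N)$ converge to $y$ under a common exponentially decreasing envelope. Take $v=x(c^N)+r(\omega_N)$. ∎

## 4. Odd Autoregressive Order

We need the probabilities with which windows fall in very thin sets. As a device of proof, let $Y'_j=Y_j+n^{-2}\xi_j$, where the $\xi_j$ are independent standard normal variables, independent of the data. Let $\mathbf Y'_m$ be the corresponding windows. With probability tending to one,

$$\max_{j\le n}|Y'_j-Y_j|\le1/n=o(1/N).\tag{4.1}$$

The next lemma is proved in the Appendix.

**Lemma 5.** Fix $\nu$ and $0<a<a'$. For large $n$ and distinct $j_1,\dots,j_\nu\in[aN,a'N]$, the vector $(Y'_{j_l}-\theta_{j_l})_{l\le\nu}$ has a density bounded by $Ce^{-c|z|^2}$. This density differs by $o(1)$ from the centered normal density with covariance $(\phi_{|j_l-j_{l'}|})$, uniformly in $z$ and the frequencies.

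We also use Wongkew's (1993) tube bound. Suppose a real algebraic set in $\mathbb R^p$ has codimension at least $e$, and let $\delta\le\eta$. Then its $\delta$-neighborhood meets any ball of radius $\eta$ in a set of volume at most

$$C\delta^e\eta^{p-e}.\tag{4.2}$$

A semialgebraic set $M$ lies in an algebraic set of the same dimension, and $\dim(\overline M\setminus M)<\dim M$ when $M$ is nonempty (Bochnak, Coste and Roy 1998, Section 2.8). Summing (4.2) over unit balls and using Lemma 5 gives, for semialgebraic $M$ of codimension at least $e$,

$$P\{\operatorname{dist}(\mathbf Y'_m,M)\le\delta\}\le C\delta^e,\qquad aN\le m\le a'N,\quad\delta\le1.\tag{4.3}$$

The sets of interest are $M_l=\{b\mathbf 1+r|_p:b\in\mathbb R,\ r\in\mathcal S_l\}$. They are semialgebraic, increase with $l$, and have dimension at most $2l+1$.

**Lemma 6.** Fix $w$. There are events $E_n$, with $P(E_n)\to1$, on which (4.1) holds and which have the following property. If the pairs in Lemma 3(ii) satisfy $v|_p=\mathbf Y_m$ at sample points in $E_n$, then $d\le p-q$.

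*Proof:* If $q=0$, take $E_n$ to be (4.1). Otherwise $M_{q-1}$ has codimension at least two. Require in addition that no $\mathbf Y'_m$ with $aN\le m\le wN$ lie within $N^{-3/4}$ of $M_{q-1}$. By (4.3), this fails with probability $O(N^{-1/2})$. If $d>p-q$, then (3.2) puts a window within $O(1/N)$ of $M_{q-1}$, which is excluded. ∎

**Theorem 1.** Assume (2.1) and let $p=2k-1$. Then $W_{n,p}\to\lambda_k$ in probability and in mean.

*Proof:* Let $w<\lambda_k$. Suppose that for infinitely many $n$ some point of $E_n$ has $W'_n<w$. Since $p-q=k$, Lemmas 3 and 6 yield $y\in\mathcal E_k$ with $H(s,y)\le w$, contrary to (3.1). Thus $P(W'_n<w)\to0$.

Conversely, let $(s,y)$ attain $\lambda_k$ and fix $\omega\in\Omega$. For fixed $L$, consider the windows at $m=\lfloor sN\rfloor+l\lfloor\sqrt N\rfloor$, $l=1,\dots,L$. By Lemma 5 they converge in law to independent copies of a nondegenerate normal vector. Each copy has positive probability of lying in any given neighborhood of $\Psi(y(0),\omega)$.

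Letting $L$ grow slowly, we obtain $\varepsilon_n\to0$ such that, with probability tending to one, some $m$ satisfies

$$|m/N-s|+|\mathbf Y_m-\Psi(y(0),\omega)|\le\varepsilon_n.$$

Along any sequence of such sample points, Lemma 4 gives $\limsup W'_n\le H(s,y)=\lambda_k$. The theorem follows from (2.3) and the $L^2$ bound on $W_{n,p}$. ∎

## 5. Even Autoregressive Order

Let $p=2k$. Now $M_q$ is a hypersurface. A window comes within $O(1/N)$ of it with probability of order $1/N$, and the number of relevant windows is of order $N$. At such a window $k+1$ exponentials can be fitted, but their initial value and slope are dictated by the data. Accordingly, put

$$G(s,b,b')=\inf\{H(s,y):y\in\mathcal E_{k+1},\ y(0)=b,\ y'(0)=b'\}.$$

Let $\gamma$ be the centered normal density on $\mathbb R^p$ with covariance $(\phi_{|i-j|})$. On $\mathcal X=(0,\infty)\times\mathbb R^2\times\Omega$ define the measure

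$$d\Lambda=\gamma\big(\Psi(b,0,\omega)-\sigma s^{-\rho}\mathbf 1\big)\,|\det D\Psi(b,0,\omega)|\,ds\,db\,db'\,d\omega,$$

and let $\mu(w)=\Lambda(\{G<w\}\times\Omega)$. For example, when $p=2$,

$$\mu(w)=\frac1{2\pi\sqrt{1-\phi_1^2}}\iiint_{G<w}\exp\Big\{-\frac{(b-\sigma s^{-\rho})^2}{1+\phi_1}\Big\}\,ds\,db\,db'.$$

**Theorem 2.** Assume (2.1) and let $p=2k$. Then $W_{n,p}$ converges in law to a variable $W_p$ with values in $[\lambda_{k+1},\lambda_k]$ and

$$P(W_p\ge w)=e^{-\mu(w)},\qquad w<\lambda_k.$$

Moreover $0<\mu(w)<\infty$ for $\lambda_{k+1}<w<\lambda_k$. In particular $W_p$ is nondegenerate, and $EW_{n,p}\to EW_p\in(\lambda_{k+1},\lambda_k)$.

*Proof:* **Step 1: the level sets of $G$.** The set $\{G<w\}$ is open, as one sees by varying $s$, $y(0)$ and $y'(0)$ while keeping a stable differential equation for $y$ fixed.

For $w<\lambda_k$ the set $\{G\le w\}$ is compact. To see this, take a sequence in it, with corresponding $y_l\in\mathcal E_{k+1}$ such that $H(s_l,y_l)\le w+o(1)$. Since $H\ge s+D_{k+1}s^{1-2\rho}$, we may assume $s_l\to s\in(0,\infty)$. Apply Lemma 2, at order $k+1$, to sufficiently fine samples of the $y_l$. The limit has $H(s,y)\le w<\lambda_k$, so $d=k+1$ and $r=0$. Then (3.2) gives $y_l(0)\to y(0)$ and $y_l'(0)\to y'(0)$.

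**Step 2: Poisson convergence.** Whenever $\mathbf Y'_m=\Psi(b,\beta,\omega)$, place a point at $(m/N,b,N\beta,\omega)$. Let $U$ be a finite union of boxes with compact closure in $\mathcal X$, and let $\Pi_n(U)$ count the points in $U$. We show that its $\nu$th factorial moment tends to $\Lambda(U)^\nu$, so that $\Pi_n(U)$ is asymptotically Poisson with mean $\Lambda(U)$.

For tuples $(m_1,\dots,m_\nu)$ whose gaps all exceed $\sqrt N$, Lemma 5 shows that the joint density of the windows is a product of translates of $\gamma$, up to a uniform $o(1)$. The change of variables $dz=N^{-1}|\det D\Psi|\,db\,db'\,d\omega$ turns their total contribution into a Riemann sum with limit $\Lambda(U)^\nu$.

There are $o(N^\nu)$ other tuples, so it is enough to bound the probability for each by $O(N^{-\nu})$. Let $M^0=\Psi(\mathbb R\times\{0\}\times\Omega)$. Differentiating $P(S)r=0$ shows that a tangent vector to $M^0$ is the initial segment of a sequence annihilated by $(S-1)P(S)^2$, which has degree $p-1$. Hence $(0,\dots,0,1)$ is never tangent, that is, $\partial\beta/\partial z_{p-1}\ne0$ on $M^0$.

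Cover the relevant compact part of $M^0$ by finitely many boxes on which this derivative is bounded away from zero. Given its first $p-1$ entries, a window counted in $U$ then has its last entry in a set of length $O(1/N)$. All its entries are bounded. The distinct entries of the $\nu$ windows have bounded joint density by Lemma 5. Integrating out the last entries in decreasing order of $m_l$ gives the required bound, even when windows overlap.

**Step 3: degenerate windows are negligible.** The set $M^0$ is dense in $M_q$, and $B=\overline{M^0}\setminus M^0$ has dimension at most $p-2$. Define the compact subset of $M^0$

$$K_\eta=\{z\in\overline{M^0}:|z|\le1/\eta,\ \operatorname{dist}(z,B)\ge\eta\}.$$

For fixed $L$, $a$ and $w$,

$$\lim_{\eta\to0}\limsup_{n\to\infty}\sum_{aN\le m\le wN}P\{\operatorname{dist}(\mathbf Y'_m,M_q\setminus K_\eta)\le L/N\}=0.\tag{5.1}$$

Indeed, by (4.2) and Lemma 5, the contribution from outside a large fixed ball is arbitrarily small. Inside that ball, the points concerned eventually lie within $2\eta$ of $B$. By (4.2) with $e=2$, they are covered by $O(\eta^{2-p})$ balls of radius $\eta$. By (4.2) with $e=1$, each ball contributes $O(\eta^{p-1}/N)$ for each $m$. The total is $O(\eta)$.

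**Step 4: comparison of events.** Let $w<\lambda_k$, and let $U$ have compact closure in $\{G<w\}\times\Omega$. For large $n$, (4.1) and $\Pi_n(U)\ge1$ imply $W'_n<w$. Otherwise a convergent subsequence of the points in question would contradict Lemma 4. Exhausting $\{G<w\}\times\Omega$ by such $U$ gives

$$\liminf P(W'_n<w)\ge1-e^{-\mu(w)}.\tag{5.2}$$

For the reverse bound, take $w<w'<\lambda_k$ and $L>1+|\iota|\,|b'|$ for all $(s,b,b')$ with $G\le w$. Let $\Omega_\eta$ be the compact set of $\omega$-coordinates of $K_\eta$. By Step 1 we can choose $U\subset\{G<w'\}\times\Omega$ to be a neighborhood of $\{G\le w\}\times\Omega_\eta$.

Consider a sequence of sample points in $E_n$ at which $W'_n<w$ and none of the events in (5.1) occurs. Along a subsequence, Lemmas 3 and 6 give (3.2) with $H(s,y)\le w$ and $d=k+1$. The vector $z=b_N\mathbf 1+r|_p$ lies in $M_q$ and within $L/N$ of $\mathbf Y'_m$. Hence $z\in K_\eta$, say $z=\Psi(b,0,\omega)$.

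The sequence $b-b_N+r(\omega)-r$ satisfies a recurrence of order $p-1$ and begins with $p$ zeros. It therefore vanishes, and its limit at infinity gives $b=b_N$. Consequently

$$\mathbf Y'_m=\Psi(b_N,y'(0)/N,\omega)+o(1/N),$$

and the associated point eventually lies in $U$. It follows that, for large $n$, all such sample points have $\Pi_n(U)\ge1$. Letting $\eta\to0$,

$$\limsup P(W'_n<w)\le1-e^{-\mu(w')}.\tag{5.3}$$

Replacing $A(z)$ by $zA(z)$ in the upper bound of Theorem 1 gives $W'_n\le\lambda_k+o_P(1)$. Together with (2.3), (5.2) and (5.3), this proves the convergence in law.

The open set $\{G<w\}$ is nonempty exactly when $w>\lambda_{k+1}$, and then $\mu(w)>0$. If $w<\lambda_k$, every window counted in a set $U\subset\{G<w\}\times\Omega$ lies within $L/N$ of $M_q$, and has $m/N$ in a fixed compact subinterval of $(0,\infty)$. So (4.3) bounds $\Lambda(U)=\lim E\Pi_n(U)$ independently of $U$, and $\mu(w)<\infty$. Convergence of means follows from the $L^2$ bound on $W_{n,p}$. ∎

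## 6. A Rule That Attains the Bound

Consider the following criterion, which is of the type introduced by Mallows (1973):

$$\tilde R(m,A)=\frac mn+\sum_{m<j\le n}[\hat\phi_j(m,A)-\hat\phi_j]^2+\sum_{j>n}\hat\phi_j(m,A)^2.$$

Let $(\tilde m,\tilde A)$ be any measurable choice that comes within $1/n$ of its infimum over $p\le m\le n$ and stable $A$ of degree $p$.

**Theorem 3.** Under (2.1), for each fixed $p$,

$$E[\ell_n(\tilde m,\tilde A)-W_{n,p}]\to0.$$

Hence the smallest MISE among all data-driven choices of $(m,A)$ is asymptotic to $\lambda_kN/(\pi n)$ for $p=2k-1$, and to $E(W_p)N/(\pi n)$ for $p=2k$.

*Proof:* Put $u_j=\sqrt{2n}\,\hat\phi_j(m,A)$ and $T=\sum_{j>m}(u_j-\theta_j)^2$. Expanding the squares gives

$$2n\tilde R-V_n-N\ell_n=2(m-V_m)-2\sum_{m<j\le n}(u_j-\theta_j)Z_j+\sum_{j>n}\theta_j(2u_j-\theta_j).\tag{6.1}$$

By Lemma 3(i),

$$\sum_{j>m}(u_j^2+\theta_j^2)\le CT.\tag{6.2}$$

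For a unit vector $(t_j)_{j\le n}$, the variable $\sum t_jZ_j$ is a sum of $n$ independent centered terms bounded by $2\sqrt2$. By (2.2) its variance is at most

$$\tau_n^2=3\sum_{j=0}^{2n}|\phi_j|=n^{(1-\rho)_++o(1)}.$$

Since $1-\rho<1/(2\rho)$, we have $\tau_n\log n=o(\sqrt N)$. By Bernstein's inequality, any polynomial number of these variables are simultaneously $O(\tau_n\log n)$, outside an event of probability $n^{-3}$.

Companion matrices of stable polynomials of degree $p$ have bounded norm and spectral radius below one. Triangularization shows that their $i$th powers have norm at most $C(1+i)^{p-1}$. By telescoping, the first $n$ terms of a sequence in $\mathcal S_p$ with bounded initial values are Lipschitz in the polynomial and the initial values, with constant $n^{O(1)}$.

Thus the unit vectors that are segments of such sequences on $m<j\le n$, for any $m$, have an $n^{-2}$-net of polynomial size. Add to it the normalized vectors $(\theta_j)_{m<j\le n}$. Using $V_n\le8n^2$ and (6.2), we obtain

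$$\Big|\sum_{m<j\le n}(u_j-\theta_j)Z_j\Big|\le o(1)\sqrt{NT}$$

for all $(m,A)$, outside an event of probability $n^{-3}$. Also $\sum_{j>n}\theta_j^2=o(N)$. So for each small fixed $\varepsilon$, (6.1) yields

$$|2n\tilde R-V_n-N\ell_n|\le4\varepsilon N\ell_n+4\Delta_\varepsilon+o(N)\tag{6.3}$$

uniformly outside that event. There

$$\ell_n(\tilde m,\tilde A)\le\frac{1+4\varepsilon}{1-4\varepsilon}\inf_{m\le n,\,A}\ell_n(m,A)+\frac{C\Delta_\varepsilon}N+o(1).$$

On the exceptional event, $\tilde R(\tilde m,\tilde A)\le\tilde R(n,z^p)+1/n\le2$, which gives $\ell_n(\tilde m,\tilde A)=O(n^2)$. Take expectations, apply Lemma 1, and let $\varepsilon\to0$. ∎

## 7. The Behavior of Cross-Validation

Let $p=1$. Following Rudemo (1982) and Bowman (1984), Hart minimizes

$$\hat R(m,\alpha)=\int_0^\pi\hat f(x;m,\alpha)^2dx-\frac2n\sum_{i=1}^n\hat f_{-i}(X_i;m,\alpha),$$

where $\hat f_{-i}$ omits $X_i$. Let $(\hat m,\hat\alpha)$ be a minimizer over $1\le m\le n/2$ and $|\alpha|<1$. One exists almost surely, because as $|\alpha|\to1$ the first term diverges and the second stays bounded.

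For comparison with nonrandom parameters, put

$$I_c=\int_0^\infty[(1+t)^{-\rho}-e^{-ct}]^2dt,\qquad\lambda^\dagger=\inf_{c>0}\frac{2\rho}{2\rho-1}[(2\rho-1)I_c]^{1/(2\rho)}\Big(1+\frac1{2c}\Big)^{1-1/(2\rho)}.$$

The expression under the infimum comes from Theorem 4 of Hart (1987).

**Theorem 4.** Under (2.1), $\ell_n(\hat m,\hat\alpha)\to\lambda_1$ in probability, whereas the infimum over nonrandom parameters satisfies

$$\inf_{m,\alpha}E\ell_n(m,\alpha)\to\lambda^\dagger>\lambda_1.$$

*Proof:* For nonrandom parameters,

$$NE\ell_n=EV_m+\frac{\alpha^2\operatorname{var}Z_m}{1-\alpha^2}+\sum_{j>m}(\theta_m\alpha^{j-m}-\theta_j)^2.$$

If $E\ell_n$ is bounded, Lemma 3 gives a subsequence with $m/N\to s\in(0,\infty)$ and $m(1-\alpha)\to c\in[0,\infty]$. The middle term excludes $c=0$. If $c=\infty$, then $d=0$ in the proof of Lemma 2, and $\liminf E\ell_n\ge\lambda_0$. Otherwise

$$E\ell_n\to s\{1+1/(2c)\}+s^{1-2\rho}I_c,$$

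and every pair $(s,c)$ can occur. Minimizing over $s$ gives the expression that defines $\lambda^\dagger$. This expression is continuous in $c$, and exceeds $\lambda_1$ because $I_c\ge D_1$. It tends to $\infty$ as $c\to0$ and to $\lambda_0>\lambda_1$ as $c\to\infty$. This proves the second assertion.

For the first, let $\hat c_{jl}=n^{-1}\sum_i\cos jX_i\cos lX_i-\hat\phi_j\hat\phi_l$. Apart from a term free of $(m,\alpha)$, the difference $\pi n\hat R-2n\tilde R$ equals

$$\Big[\frac{4n}{n-1}\sum_{j\le m}\hat c_{jj}-2m\Big]+\frac{4n}{n-1}\sum_{j>m}\alpha^{j-m}\hat c_{mj}-2\sum_{j>n}u_jY_j.\tag{7.1}$$

We have $\hat c_{jj}=(1+\hat\phi_{2j})/2-\hat\phi_j^2$, and $\max_{j\le n}|\hat\phi_j-\phi_j|\to0$ in probability. So the first term is $o_P(1)(m+N)$, uniformly in $m$.

Choose $\kappa\in(1/2,\min(\rho,1))$ with $1-\kappa<1/(4\rho)$. This is possible because $4\rho(1-\rho)<1$. For $\max(1,1/\rho)<t<1/\kappa$ we have $(\phi_j)\in\ell^t$ and $\sin^{-\kappa}\in L^t$. The Hausdorff–Young and Hölder inequalities therefore give $E\sin^{-\kappa}X_1<\infty$.

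Put $\delta=1-|\alpha|$, so that $|1-\alpha e^{ix}|\ge\max(\delta,\sin x)$. Summing the geometric series bounds the second term of (7.1) by

$$\frac Cn\sum_i\frac1{\sin X_i}\le\frac Cn\Big(\sum_i\sin^{-\kappa}X_i\Big)^{1/\kappa}=O_P(n^{1/\kappa-1})=o_P(N).$$

If $\delta\ge(\log n)^2/n$, the third term is at most $4ne^{-\delta n/2}/\delta=o(1)$ in absolute value, since $m\le n/2$. For smaller $\delta$, use $u_{n+1}^2=(1-\alpha^2)\sum_{j>n}u_j^2\le C\delta T$. The third term is then at most

$$C\sqrt{nT}\,\delta^{\kappa-1/2}\,\frac1n\sum_i\sin^{-\kappa}X_i=O_P(n^{1-\kappa}\log n)\sqrt T=o_P(1)\sqrt{NT}.$$

Together with Lemma 1 and (6.3), these bounds show that $\pi n\hat R/N$ equals $\ell_n+o_P(1)(1+\ell_n)$, uniformly, up to a term free of $(m,\alpha)$. The first assertion follows from Theorem 1. ∎

**Table 1.** Limits of $\pi n\,\mathrm{MISE}/N$ when $\phi_j\sim Kj^{-2}$, $K\neq0$

| Estimator | Limit | Relative to optimum window |
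|---|---|---|
| Best truncated series | 1.333 | 120% |
| Optimum window (Watson 1969) | 1.111 | 100% |
| (1.1) with $m(1-\alpha)\to2$ (Hart 1987) | .853 | 77% |
| (1.1), best nonrandom choice (cf. Hart 1988) | .699 | 63% |
| (1.1), best data-driven choice (Theorem 3) | .499 | 45% |

Convergence in mean fails for cross-validation.

**Theorem 5.** Let $f$ be square integrable and bounded away from zero on $[0,\pi]$. Then $E\,\mathrm{ISE}(\hat m,\hat\alpha)=\infty$ for every $n\ge3$.

*Proof:* Here constants may depend on $n$. Put $x=X_1$ and $t_m=\sum_{i\ge2}\cos mX_i$. Restrict $(X_2,\dots,X_n)$ to a compact subset of $(0,\pi)^{n-1}$, of positive probability, on which $t_1$ is close to $1$. Uniformly in $m\le n/2$, $\alpha$ and small $x$,

$$\frac\pi2\hat R(m,\alpha)=\frac{(t_m+\cos mx)^2\alpha^2}{n^2(1-\alpha^2)}-\frac{2t_m}{n(n-1)}\operatorname{Re}\frac1{1-\alpha e^{ix}}+O(1).$$

Take $m=1$ and $\alpha=1-nx$. As $x\to0$, the right side multiplied by $x$ tends to

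$$\frac{(t_1+1)^2}{2n^3}-\frac{2t_1}{(n-1)(n^2+1)}.$$

This is negative for $t_1$ near $1$, because $(n-1)(n^2+1)<n^3$. Hence $\min\hat R\le-c/x$ for small $x$.

Since $0<\operatorname{Re}(1-\alpha e^{ix})^{-1}\le(1-|\alpha|)^{-1}$, the minimizer must have $t_{\hat m}>0$ and $1-|\hat\alpha|\le Cx$. Then $\hat\phi_{\hat m}\ge1/(2n)$. The squared norm of the estimate, and hence its ISE, is therefore at least $c'/x$ for small $x$. Finally, $f(x)/x$ is not integrable at zero. ∎

## 8. Concluding Remarks

Under (2.1), Theorems 1–3 determine to first order what can be gained by tuning these estimators at any fixed order. The gain grows without bound with $p$, since $\lambda_k\to0$, but no fixed order changes the rate $N/n$.

The lower bounds concern the recurrence estimators of Section 2. Estimators outside this family, such as boundary-corrected ones, can have faster rates under further smoothness assumptions. The limit theorems are also only asymptotic, and since $N$ is of order $n^{1/4}$ in Table 1, the limits may be approached slowly.

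Hart suggested penalizing large $|\alpha|$ more heavily than cross-validation does. Theorem 5, which applies to the density in his simulation, shows that some modification is necessary if MISE is the criterion. Theorem 3 supplies one that loses nothing to first order.

## Appendix

*Proof of Lemma 5:* For a unit vector $t\in\mathbb R^\nu$, let $\Theta(x)=\sum_lt_l\cos j_lx$. We use Nazarov's (1993) inequality: if $\psi$ is a linear combination of $L$ exponentials with imaginary exponents, and $E$ is a subset of positive measure of an interval $I$, then

$$\sup_I|\psi|\le(C|I|/|E|)^{L-1}\sup_E|\psi|.$$

Since $\sup|\Theta'|\ge aN/\sqrt2$, the subset of $[0,\pi]$ on which $|\Theta'|\le\sqrt\varepsilon N$ has measure $O(\varepsilon^{1/(4\nu-2)})$.

Fix $\delta>0$, and let $\tau\ge\delta$ and $c\in\mathbb R$. The function $\tau\Theta$ has $O(N)$ intervals of monotonicity. On each, it meets $O(1+\tau)$ of the intervals $c+2\pi l+[-\varepsilon,\varepsilon]$, $l\in\mathbb Z$. Where $|\Theta'|>\sqrt\varepsilon N$, each meeting occupies length $O(\sqrt\varepsilon/(\tau N))$. Thus the Lebesgue measure of

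$$\{x:\operatorname{dist}(\tau\Theta(x)-c,\,2\pi\mathbb Z)\le\varepsilon\}$$

tends to zero with $\varepsilon$, uniformly in $t$, $\tau$, $c$ and the frequencies. As $f$ is integrable, there is $\varepsilon\in(0,1)$ for which all these sets have probability at most $1/2$. Consequently

$$\operatorname{var}\Theta(X_1)\ge c_0>0,\qquad\sup_{\tau\ge\delta}|Ee^{i\tau\Theta(X_1)}|\le\vartheta:=(1+\cos\varepsilon)/2<1.$$

Now consider the characteristic function of the vector in the lemma, at an argument $\zeta$. The cosines are bounded, and by (2.2) the covariance matrix is $(\phi_{|j_l-j_{l'}|})+o(1)$. Its eigenvalues are bounded away from zero by the variance bound above. So on compact sets the characteristic function differs from the normal one by $o(1)$. For small $\delta$, its modulus is at most $e^{-c|\zeta|^2}$ on $|\zeta|\le\delta\sqrt n$.

Elsewhere its modulus is at most $\vartheta^n\exp\{-|\zeta|^2/(2n^4)\}$, whose integral tends to zero. Fourier inversion gives the uniform approximation and a uniform bound on the density.

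Finally, split both the sample and the added normal noise into two independent halves. Each half gives a centered vector with bounded density, by the same argument, and with sub-Gaussian tails, by Hoeffding's inequality. If the two vectors sum to $z$, one of them has norm at least $|z|/2$. Their convolution is therefore at most $Ce^{-c|z|^2}$. ∎

*The entries of Table 1:* The first three limits are from Hart (1987). For $\rho=2$, put $J(c)=\int_0^\infty(1+t)^{-2}e^{-ct}dt$. Then $I_c=1/3-2J(c)+1/(2c)$ and $D_1=1/3-\max_c2cJ(c)^2$. Numerical evaluation gives $\lambda^\dagger\approx.699$ at $c\approx1.39$, and $D_1\approx.00655$ at $c\approx1.13$. No proof depends on these decimals.
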